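\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathrsfs}
\usepackage[letterpaper]{geometry}
\newcommand{\G}{\mathscr G}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Subsequential limit laws on one Cayley graph]{Poisson and other
subsequential limit laws on one Cayley graph, and the
Hoffmann-J{\o}rgensen inequality}
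\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khare extended the Hoffmann-J{\o}rgensen inequality to strongly
left-invariant metric semigroups, which include all Cayley graphs. The
resulting tail bounds are of Poisson type, whereas centered sums in a
Banach space have Gaussian tail bounds once the steps are negligible. We
show that small steps bring no such gain on groups.

We construct one finitely generated solvable group on which, for every
$\gamma>0$, the rescaled word length of simple random walk converges along
a subsequence of times to $1+\mathrm{Poisson}(\gamma)$. Along these times
the Klass--Nowicki form of the inequality becomes an equality in the limit,
and Khare's quantile bound is optimal up to a constant factor. The
subsequential limits on this group also include every law on $[1,2]$, and
every weak limit of diameters of symmetric continuous-time walks with
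vanishing steps on arbitrary left-invariant metric groups. We also show
that the Poisson limit for the maximal displacement cannot hold along all
times, on any Cayley graph.
\end{abstract}

\maketitle

\section{Introduction: limit laws on Cayley graphs}

The purpose of this paper is to find out how much the tail estimates
of Khare~\cite{Kh} can be improved in one of the most rigid situations that
they cover: simple random walk on a fixed finitely generated group, with
the word metric. Here the steps are symmetric, identically distributed,
and of length one, so no single step matters at large times. We first fix
notation.

\begin{definition}\hfill
\begin{enumerate}
\item A metric $d$ on a semigroup $\G$ is \textit{strongly left-invariant}
if $d(ca,cb)=d(a,b)$ and $d(a,ab)=d(b,b^2)$ for all $a,b,c$. By
\cite[Theorem 5.1]{Kh} we may assume that $\G$ has an identity $e$, and we
write $|a|:=d(e,a)$. The functions $(x_1,\dots,x_j)\mapsto|x_1\cdots x_j|$
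are always assumed measurable.

\item For independent $X_1,X_2,\dots$ in $\G$, put $S_0:=e$,
$S_j:=X_1\cdots X_j$, and
\[
M_n:=\max_{j\leq n}|X_j|,\qquad U_n:=\max_{j\leq n}|S_j|,\qquad
D_n:=\diam\{S_0,\dots,S_n\}.
\]
Thus $|S_n|\leq U_n\leq D_n\leq 2U_n$. For \textit{simple random walk} on a
group, the $X_j$ are uniform on a finite symmetric generating set not
containing $e$, and $d$ is the word metric of the same set.

\item The law of a finite random variable $\Theta$ is a \textit{limit law}
of a simple random walk if there are $n_k\to\infty$ and $L_k$ with
$L_k/\sqrt{n_k}\to\infty$, such that
\[
L_k^{-1}\bigl(|S_{n_k}|,\,U_{n_k},\,D_{n_k}\bigr)\longrightarrow
(\Theta,\Theta,\Theta)\quad\text{in distribution}.
\]

\item $N_\gamma$ denotes a Poisson variable of mean $\gamma>0$. If the
$X_j$ have a common law $\mu$ and are independent of $N_\gamma$, put
$\Delta(\mu,\gamma):=D_{N_\gamma}$. This is the diameter of the range of the
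continuous-time walk of rate $\gamma$, run for unit time. We say that $\mu$
has \textit{steps at most $s$} if $|X_1|\leq s$ almost surely.
\end{enumerate}
\end{definition}

Our main result says that a single Cayley graph imitates the diameters of
all these walks.

\begin{theorem}\label{Tmain}
There is a residually finite solvable group $G$ of derived length at most
$5$, with a set of $11$ generators, whose simple random walk has the
following properties.
\begin{enumerate}
\item The law of $1+N_\gamma$ is a limit law for every $\gamma>0$. So is
every probability law on $[1,2]$.

\item If $\mu$ is a symmetric law on a left-invariant metric group, with
steps at most $s>0$, then the law of $s+\Delta(\mu,\gamma)$ is a limit law.

\item If $\mu$ is any law on a strongly left-invariant metric semigroup,
with steps at most $s>0$, and $\Delta,\Delta'$ are independent copies of
$\Delta(\mu,\gamma)$, then the law of $s+\max(\Delta,\Delta')$ is a limit
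law.

\item The limit laws are exactly the limits in distribution of sequences
$\Delta(\mu_k,\gamma_k)$, where the $\mu_k$ are symmetric laws on arbitrary
left-invariant metric groups, with steps at most $s_k\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The group and its generators are the same throughout; only the times $n_k$
and the scales $L_k$ depend on the target. In this respect $G$ is analogous
to Doeblin's universal laws on the line \cite[\S XVII.9]{Fe}. Those laws owe
their flexibility to very large jumps, which are absent here. The use of
subsequences cannot be avoided, by Proposition~\ref{Pliminf}.
\end{remark}

Sections~\ref{S2} and~\ref{S3} derive Theorem~\ref{Tmain}, and its
consequences for the inequalities in~\cite{Kh}, from one statement about
the distance process, Theorem~\ref{Tgauge}. That statement is proved in
Sections~\ref{S4} and~\ref{S5}. The idea is as follows. In a
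lamplighter-type group the cursor traces an approximately Brownian path,
and we arrange for most lamps to record a coarse copy of it. One generator
can write such records on many lamps at once, at a price that we prescribe
as a function of the path. We let the price depend on rare features of the
path, and these occur approximately as a Poisson process.

\section{The Hoffmann-J{\o}rgensen inequality on a single Cayley graph}
\label{S2}

\subsection{Two forms of the inequality, and their sharpness}

The inequality originates in~\cite{HJ}. The following form was proved for
Banach spaces by Hitczenko and Montgomery-Smith~\cite{HM}, for bi-invariant
metrics by Khare and Rajaratnam~\cite{KR}, and in the present generality by
Khare.

\begin{theorem}[{\cite[Theorems 2.2 and 2.6]{Kh}}]\label{Thm}
For independent steps in a separable strongly left-invariant metric
semigroup, all integers $K\geq1$, and all $s,t>0$,
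\[
\PP\bigl(U_n>2Kt+(K-1)s\bigr)\leq
\frac1{K!}\left(\frac{\PP(U_n>t)}{\PP(U_n\leq t)}\right)^K+\PP(M_n>s).
\]
\end{theorem}

The factor $2$ comes from comparing $D_n$ with $U_n$. For $D_n$ itself, the
recurrence bound of Klass and Nowicki~\cite{KN} gives the next form. We
recall its short proof below.

\begin{theorem}[Klass--Nowicki]\label{Tkn}
In the same setting, if $\PP(D_n\leq t)=e^{-\gamma}$ with
$0<\gamma<\infty$, then
\[
\PP\bigl(D_n>Kt+(K-1)s\bigr)\leq\PP(N_\gamma\geq K)+\PP(M_n>s).
\]
\end{theorem}

On $G$, with $s=1$ and $t\to\infty$, this bound is attained.

\begin{theorem}\label{Tsharp}
Let $\gamma>0$, and let $n_k,L_k$ realize the limit law $1+N_\gamma$ on $G$.
For an integer $K\geq1$, put $t_k:=(1+\frac1{2K})L_k$. Then
$\PP(U_{n_k}\leq t_k)$ and $\PP(D_{n_k}\leq t_k)$ both tend to
$e^{-\gamma}$, while
\[
\PP\bigl(|S_{n_k}|>Kt_k+K-1\bigr)\longrightarrow\PP(N_\gamma\geq K).
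\]
\end{theorem}

As $\gamma\to0$ we have $\PP(N_\gamma\geq K)\sim(e^\gamma-1)^K/K!$. So the
right side of Theorem~\ref{Thm} is also asymptotically attained on $G$, at
the level $Kt+(K-1)s$. We make no claim that the factor $2$ in its level is
needed on $G$.

\subsection{Additional previous work}

On the real line, rare jumps of size comparable to $t$ produce Poisson
tails. This is the classical source of the order $p/\log p$ in moment
inequalities~\cite{JSZ}. In a Banach space that mechanism disappears with
the jumps. Indeed, for centered steps of norm at most $s$, Talagrand's
inequality~\cite{Ta} yields
\[
\PP\bigl(\|S_n\|>C(\sqrt K\,\E\|S_n\|+Ks)\bigr)\leq e^{-K},\qquad K\geq1.
\]
Gaussian bounds also hold for simple random walk on groups of polynomial
growth~\cite{HS}; see Brieussel, Tessera and Zheng~\cite{BTZ} for recent
concentration inequalities for $U_n$ on such groups.
Theorem~\ref{Tsharp} excludes Gaussian tails at the scale of the typical
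displacement for general solvable groups, even with constants depending on
the group and its generators.

The closest work on prescribing the behavior of $|S_n|$ is that of
Brieussel and Zheng~\cite{BZ}. They realize, up to a constant factor, every
regular function between $\sqrt n$ and $n$ as the mean $\E|S_n|$ of a
symmetric finitely supported walk. We use their diagonal products, but
prescribing a distribution requires word lengths up to a factor $1+o(1)$.
Erschler and Zheng~\cite{EZ} study the law of $|S_n|/\E|S_n|$. They prove
that it concentrates on the planar lamplighter group, and discuss examples
where it does not. Their Question~1.2 concerns diffusive groups and is not
addressed here.

Olshanskii and Osin~\cite{OO} realize length functions of at most
exponential growth, up to bi-Lipschitz equivalence, on subgroups of
finitely generated groups, and they preserve solvability. We borrow the
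device of isolating lamps by commutators, which they trace to
B.H.~Neumann, H.~Neumann and P.~Hall. Our additional task is to control the
random walk on the whole ambient group.

\subsection{The proofs, from a theorem on gauges}

Let $\mathcal A=\{\pm1,\dots,\pm N\}$. Finite sequences from $\mathcal A$ are
called \textit{strings}. The string $\m^*$ is obtained from $\m$ by
reversing the order and changing all signs.

\begin{definition}
A \textit{gauge} is a real function $\varphi$ on strings such that
$\varphi(\emptyset)=1$ and
\[
\varphi(\m^*)=\varphi(\m),\qquad
\max(\varphi(\m),\varphi(\m'))\leq\varphi(\m\m'),\qquad
\varphi(\m\alpha\m')\leq\varphi(\m)+\varphi(\m')
\]
for all strings $\m,\m'$ and all $\alpha\in\mathcal A$.
\end{definition}

Take a Poisson process of rate $\gamma$, and label its points independently
and uniformly from $\mathcal A$. Let $\m(I)$ be the string of labels in an
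interval $I$, read from left to right. Let $\mathcal I$ be the set of
intervals $I=[u,v]\subseteq[0,1]$ with rational $u<v$, and put
\[
d_n(I):=d(S_{\lfloor un\rfloor},S_{\lfloor vn\rfloor}),\qquad
D_n(I):=\diam\{S_i:\lfloor un\rfloor\leq i\leq\lfloor vn\rfloor\}.
\]

\begin{theorem}\label{Tgauge}
There is a residually finite solvable group $G$ of derived length at most
$5$, with $11$ generators, whose simple random walk has the following
property. For every $\mathcal A$, gauge $\varphi$ and $\gamma>0$, there are
$n_k\to\infty$ and $L_k\geq n_k^{3/4}$ such that, in finite-dimensional
distributions,
\[
\Bigl(\frac{d_{n_k}(I)}{L_k},\frac{D_{n_k}(I)}{L_k}\Bigr)_{I\in\mathcal I}
\longrightarrow
\bigl(\varphi(\m(I)),\varphi(\m(I))\bigr)_{I\in\mathcal I}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
The set of limit laws is closed under dilations and, by a diagonal
argument, under weak limits. It contains the law of $\varphi(\m([0,1]))$
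for every gauge.

(1) One plus the length of a string is a gauge, and gives $1+N_\gamma$.
Given $x_1,\dots,x_N\in[0,1]$, another gauge is
$1+\max_i x_{|\alpha_i|}$, where the $\alpha_i$ are the letters and the
empty maximum is $0$. Repeating values and taking limits, we may give the
values arbitrary positive rates. Suppose a distribution function $F$ has
atoms exactly at $0=x_0<x_1<\dots<x_N\leq1$. Give $x_i$ the rate
$\log(F(x_i)/F(x_{i-1}))$; then the maximum has distribution function $F$.
Such laws are dense among laws on $[0,1]$.

(2) By scaling, assume $s=1$. Suppose first that $\mu$ is uniform on a list
$(\xi_\alpha)_{\alpha\in\mathcal A}$ with $\xi_{-\alpha}=\xi_\alpha^{-1}$. Put
\[
\rho(\alpha_1\cdots\alpha_l):=
\diam\{e,\xi_{\alpha_1},\dots,\xi_{\alpha_1}\cdots\xi_{\alpha_l}\}.
\]
By left-invariance, $\rho$ is monotone under extension, subadditive,
invariant under $*$, and at most $1$ on letters. So $1+\rho$ is a gauge.
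For general $\mu$, use the symmetrized empirical measures $\mu_N$ of an
i.i.d.\ sample. The strong law for $V$-statistics gives
$\int F\,d\mu_N^{\otimes l}\to\int F\,d\mu^{\otimes l}$ almost surely, for
each bounded measurable $F$. Apply this to a countable
convergence-determining family of functions of $D_l$, and average over the
Poisson variable $l$. Almost surely, the law of $\Delta(\mu_N,\gamma)$ tends
to that of $\Delta(\mu,\gamma)$.

(3) As in (2), assume $s=1$ and that $\mu$ is uniform on
$\xi_1,\dots,\xi_N$. Then $\rho$ is defined on strings of positive letters.
Let $\m^+$ be $\m$ with its negative letters deleted. The function
$1+\max(\rho(\m^+),\rho((\m^*)^+))$ is a gauge. At rate $2\gamma$, the two
terms in the maximum are independent copies of $\Delta(\mu,\gamma)$.

(4) Every such limit is a limit law, by (2) and closedness. Conversely,
given a limit law, let $\mu_k$ be the step law on $(G,d/L_k)$ and
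$\gamma_k=n_k$. Then $|D_{N_{n_k}}-D_{n_k}|\leq|N_{n_k}-n_k|$, which is
$o(L_k)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tsharp}]
Neither $1+\frac1{2K}$ nor $K+\frac12$ is an atom of $1+N_\gamma$. The first
is exceeded exactly when $N_\gamma\geq1$, and the second exactly when
$N_\gamma\geq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tkn}]
Write $\PP(D_j\leq t)=e^{-\gamma_j}$ for $j\leq n$. By independence and
left-invariance,
\[
\PP(\diam\{S_i,\dots,S_j\}\leq t)\geq e^{-(\gamma_j-\gamma_i)}.
\]
Let $\tau$ be the first $j>i$ at which this diameter exceeds $t$, with
$\gamma_\tau:=\infty$ if there is no such $j\leq n$. Then
$\gamma_\tau-\gamma_i$ stochastically dominates a standard exponential
variable. Start at $i=0$ and restart at each $\tau$. The probability of $K$
restarts by time $n$ is at most $\PP(N_\gamma\geq K)$. If there are fewer
and $M_n\leq s$, then $D_n\leq(K-1)(t+s)+t$.
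\end{proof}

\section{Decreasing rearrangements, moments, and subsequences}\label{S3}

Write $U_n^*(t):=\sup\{y\geq0:\PP(U_n>y)>t\}$, and similarly for $M_n$. By
\cite[Proposition 3.4]{Kh}, the ratio on the left of~\eqref{Equant} below
is always at most a universal multiple of the right side. On $G$ this is
optimal over the whole range of parameters.

\begin{prop}
For simple random walk on $G$ and all $0<t\leq s\leq1/2$,
\begin{equation}\label{Equant}
\limsup_{n\to\infty}\frac{U_n^*(t)}{U_n^*(s)+M_n^*(t/2)}\geq
\frac1{16}\cdot\frac{\log(1/t)}{\max\{\log(1/s),\log\log(4/t)\}}.
\end{equation}
Moreover, there is a universal $c>0$ such that for all $p\geq2$,
\[
\limsup_{n\to\infty}\frac{(\E|S_n|^p)^{1/p}}{\E U_n}\geq\frac{cp}{\log p}.
\]
\end{prop}

\begin{proof}
Write the right side of~\eqref{Equant} as $x/(16y)$ with $x=\log(1/t)$, and
put $K:=\lfloor x/(4y)\rfloor$. If $K\geq1$, then $\log K\leq\log x\leq y$,
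so
\[
\PP(N_s\geq K)\geq e^{-1/2}(s/K)^K\geq e^{-3Ky}>t.
\]
Also $\PP(N_s\geq0)>t$ and $\PP(N_s\geq1)<s$. Along a sequence realizing
$1+N_s$, the numerator in~\eqref{Equant} is therefore eventually at least
$(K+\frac12)L_k$, and the denominator at most $\frac32L_k+1\leq2L_k$. This
proves~\eqref{Equant}.

By Theorem~\ref{Thm}, tightness of $U_{n_k}/L_k$ with $L_k\geq1$ implies that
all its moments are bounded. Hence moments converge to those of the limit
law. Now use $1+N_1$, whose mean is $2$ and whose $L^p$ norm is at least
$K(e\,K!)^{-1/p}$ for $K=\lceil p/\log p\rceil$.
\end{proof}

The lower limit behaves quite differently.

\begin{prop}\label{Pliminf}
For simple random walk on any infinite finitely generated group, and every
integer $A\geq2$,
\[
\liminf_{n\to\infty}\PP\bigl(U_n>50\sqrt A\,\E U_n\bigr)\leq e^{-A}.
\]
In particular, if $L_n\to\infty$ and $U_n/L_n$ converges in distribution
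along all integers, then the limit is sub-Gaussian, and so is not
$1+N_\gamma$.
\end{prop}

\begin{proof}
Put $\ell(n):=\E U_n\geq1$. Theorem~\ref{Thm} with $t=2\ell(n)$ and $s=1$
gives $\PP(U_n>5K\ell(n))\leq1/K!$. Hence
$\E\exp(U_n/(5\ell(n)))\leq e^{1+e}<e^4$. Since $U_{An}$ is at most a sum of
$A$ independent copies of $U_n$,
\[
\PP(U_{An}>25A\ell(n))\leq e^{-A}.
\]
Next, $\ell(n)\geq c\sqrt n$ for some $c>0$. This is the theorem of Lee and
Peres~\cite{LP} for infinite amenable groups, and on nonamenable groups the
speed is linear. It follows that $\ell(An)\geq\frac12\sqrt A\,\ell(n)$ for
infinitely many $n$, since otherwise
$\ell(A^jn_0)\leq2^{-j}A^{j/2}\ell(n_0)$ for some $n_0$ and all $j$. These
$n$ give the first assertion. The second follows because the means
converge, as in the preceding proof.
\end{proof}

\section{The groups and their word metrics, following Brieussel--Zheng}
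\label{S4}

Our generators are the \textit{shift} $\mathsf t$ and ten \textit{lamp
letters} $\mathsf p,\mathsf a_j,\mathsf b_j,\mathsf c_j$ ($j=0,1,2$). A
\textit{word} is a word in these letters and their inverses. As a word is
read, the \textit{cursor} is the exponent sum of $\mathsf t$ so far. The
\textit{width} of the word is the diameter of the set of cursor positions.

If $H$ is generated by images of the letters, then $|\omega|_H$ is the least
length of a word with the same image as $\omega$. For two such groups, the
\textit{diagonal product} $H\otimes H'$ is the group of images of words in
$H\times H'$. Let $B:=\Z^{10}\wr\Z$ with its standard generators. Two words
agree in $B$ exactly when they have the same final cursor, and each lamp
letter has the same exponent sum at each cursor position.

\subsection{A metabelian group that remembers paths}

The following is a form of the Magnus embedding. Fix an even $q\geq4$, and
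let $e_0,e_1,e_2$ be the standard basis of $\Z_q^3$. Let $\mathcal X$ be the
incidence graph between the points and the axis-parallel lines of $\Z_q^3$.
The edge joining $z$ to $z+\Z_qe_j$ is denoted by $[z,j]$. Let $F$ be the
$\mathbb F_2$-vector space with these edges as a basis, and let
$Q\leq F\rtimes\Z_q^3$ be generated by
\[
\beta_j:=([0,j]+[e_j,j],\ e_j),\qquad j=0,1,2.
\]
Then $\beta_j^k=([0,j]+[ke_j,j],\,ke_j)$, so $\beta_j$ has order $q$.

Put $Y:=\bigsqcup_jQ/\langle\beta_j\rangle$, with its left $Q$-action, and
$o_j:=\langle\beta_j\rangle\in Y$. The coset $go_j$ has \textit{type} $j$.
Two cosets are \textit{adjacent} if they have different types and
intersect. This makes $Y$ a graph of degree at most $2q$. A \textit{chain}
is a walk $(y_0,\dots,y_l)$ in this graph.

Each coset $y$ projects onto a line $\bar y$ of $\Z_q^3$. So a chain
projects to a walk $\bar y_0,z_1,\bar y_1,\dots,z_l,\bar y_l$ in
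$\mathcal X$, where $z_i$ is the common point of $\bar y_{i-1}$ and
$\bar y_i$. Call the chain \textit{simple} if this walk repeats no vertex.
Subchains, reversals and $Q$-translates of simple chains are simple.

\begin{lemma}\label{Lrigid}
We have $|Q|\geq2^{q^3/8}$. Two simple chains with the same first coset and
the same last coset have the same sequence of types.
\end{lemma}

\begin{proof}
The commutator $\beta_0\beta_1\beta_0^{-1}\beta_1^{-1}\in F$ is a sum of
eight distinct edges $[z,j]$ with $z\in\{0,1\}^2\times\{0\}$. Its translates
by $(2\Z_q)^3$ lie in $Q$ and have disjoint supports. This gives the first
claim.

For a coset $y$ of type $j$ containing $(f,z)$, put $\psi(y):=f+[z,j]$. The
formula for $\beta_j^k$ shows that this depends only on $y$. If cosets
$y,y'$ of types $j\neq j'$ both contain $(f,z)$, then
$\psi(y)+\psi(y')=[z,j]+[z,j']$. So for any chain, $\psi(y_0)+\psi(y_l)$ is
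the sum of the edges of the projected walk. A path without repeated
vertices is determined by its starting vertex and its set of edges.
\end{proof}

\subsection{Tapes}

A \textit{tape} is a finite group $\T$ determined by $q$, an even integer
$\lambda>0$, an integer $\sigma\geq2$, and a function $P:Y\to\Z_{\geq0}$ that
takes the value $1$ on some coset of each type. Put
\[
r:=\sigma^2,\qquad m:=12r,\qquad R:=\lambda\sigma^3,\qquad
\Pi:=\{\pm1\}^Y\rtimes Q,\qquad\Gamma:=\Z_R^Y\rtimes\Pi,
\]
where $\Pi$ acts by signed permutations. The tape is the subgroup of
$\Gamma\wr\Z_m$ generated as follows. The letter $\mathsf t$ moves the
cursor. When the cursor is at $i$, the lamp letters multiply lamps on the
right, with sites taken modulo $m$:
\begin{itemize}
\item $\mathsf a_j$, at the site $i-4jr$, by the translation
$(R/\sigma)\mathbf 1_{o_j}$;
\item $\mathsf b_j$, at the site $i-4jr$, by $\beta_j$;
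\item $\mathsf c_j$, at the site $i-4jr-r$, by the sign change at $o_j$;
\item $\mathsf p$, at each of the $r$ sites $i-l$ with $2r\leq l<3r$, by
the translation $P$.
\end{itemize}
Since $Q$ is metabelian, $\T$ has derived length at most $5$.

\begin{lemma}\label{Llocal}
Let $i$ range over an interval of diameter less than $r$, and $\mathsf e$
over the lamp letters. Then the elements $\mathsf t^i\mathsf e\mathsf t^{-i}$
commute in $\T$. Hence a word of width less than $r$ that is trivial in $B$
is trivial in $\T$.
\end{lemma}

\begin{proof}
The seven sets of offsets $\{4jr\}$, $\{4jr+r\}$ and $[2r,3r)$ are at mutual
distance at least $r$ in $\Z_m$. So two of our elements act at a common site
only if they come from the same letter, or from $\mathsf a_j$ and
$\mathsf b_j$. In the latter case they commute because $\beta_j$ fixes
$o_j$.
\end{proof}

Write $\Gamma\wr\Z_m=V\rtimes(\Pi\wr\Z_m)$ with $V:=\Z_R^{\Z_m\times Y}$, and
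let $\tr\omega\in V$ be the translation part of a word. On $\Z_R$, let
$|\cdot|$ be the distance to $0$.

A \textit{spike} is a vector in $V$ equal to $\pm R/\sigma$ at one coordinate
and to $0$ elsewhere. A \textit{wave} is a vector $f$ such that for every
site $x$ there is $g_x\in Q$ with $|f(x,y)|\leq P(g_xy)$ for all $y$.
Appending $\mathsf a_j^{\pm1}$ to a word adds a spike to its translation
part. Appending $\mathsf p^{\pm1}$ adds a wave supported on $r$ sites. The
other letters leave the translation part unchanged.

Let $\N(f)$ be the least value of $N_1+12N_2$ such that $f$ is a sum of
$N_1$ spikes and $N_2$ waves. This function is subadditive, even, and
invariant under $\Pi\wr\Z_m$. By our assumption on $P$,
\begin{equation}\label{Esup}
\N(f)\leq12|Y|\,\|f\|_\infty.
\end{equation}
In the next two results, implied constants depend on $q,P,\lambda$ but not
on $\sigma$.

\begin{lemma}\label{Lmoves}
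Every $f\in2V$ is the image in $\T$ of a word that is trivial in $B$ and has
length at most $\N(f)+O(\sigma^{5/2})$.
\end{lemma}

\begin{proof}
In one trip around $\Z_m$ and back, the cursor can apply a given
$\mathsf b_j$ or $\mathsf c_j$ at any chosen set of sites. The six
corresponding elements generate $\Pi$. So every function $\Z_m\to\Pi$ is
represented by a word of length $O(r)$ with final cursor $0$.

Let $\pi,\pi'$ be two such words. Let $\omega$ have final cursor $0$ and
represent $f'\in V$. Then
\[
\pi\omega\pi^{-1}\cdot\pi'\omega^{-1}\pi'^{-1}
\]
is trivial in $B$ and represents $\pi f'-\pi'f'$. Let $\pi,\pi'$ have the
same $Q$-components and suitable signs. We obtain two kinds of moves, both
trivial in $B$.

\textit{Spike move.} Fix $y$ of type $j$ and integers $N_x$. Let $\omega$
apply $\mathsf a_j^{N_x}$ at each site $x$. The move adds $2N_xR/\sigma$ at
each coordinate $(x,y)$, and has length $2\sum_x|N_x|+O(r)$.

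\textit{Wave move of size $N$.} Let
$\omega=\prod_{i=0}^{11}\mathsf t^{ir}\mathsf p^N\mathsf t^{-ir}$, which
translates every lamp by $NP$. For any choice of $g_x\in Q$ and
$\chi(x,y)\in\{0,\pm1\}$, the move adds $2N\chi(x,y)P(g_xy)$ at each
$(x,y)$. It has length $24N+O(r)$.

Write $f$ optimally as a sum of $N_1$ spikes and $N_2$ waves, so that
$N_2=O(\sigma^3)$ by~\eqref{Esup}. At each coordinate, round the signed
number of spikes toward zero to an even number. Then $|Y|$ spike moves, of
total length at most $N_1+O(r)$, produce the sum of the spikes up to an
error $R/\sigma=O(\sigma^2)$ in each coordinate.

Put $N_0:=\lceil\sigma^{5/2}\rceil$, and use $\lfloor N_2/(2N_0)\rfloor$ wave
moves of size $N_0$. Their total length is at most
$12N_2+O(\sigma^{5/2})$. Suppose that $n_{x,g}$ of the waves have $g_x=g$.
Their sum at $(x,y)$ has modulus at most $n_{x,g}P(gy)$. At the site $x$,
assign $\lfloor n_{x,g}/(2N_0)\rfloor$ of the moves to $g$, and choose $\chi$
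to approximate this sum within $2N_0P(gy)$ for each $y$. In the unassigned
moves take $\chi(x,\cdot)=0$.

What remains of $f$ has even entries of size $O(\sigma^{5/2})$. For each
$y$, choose $g$ with $P(gy)=1$. Produce the remaining entries at $y$, for
all sites simultaneously, by wave moves of sizes $1,2,4,\dots$ according to
their binary expansions. This costs $O(\sigma^{5/2}+r\log\sigma)$.
\end{proof}

\begin{prop}\label{Pcompare}
If $\omega$ is a concatenation of $J$ words of width less than $r$, then
\[
|\omega|_{B\otimes\T}\leq\N(\tr\omega)+13|\omega|_B+O(J\sigma^2+\sigma^{5/2}).
\]
\end{prop}

\begin{proof}
In $H:=(\Gamma\wr\Z_m)/2V$, the $q$th power of every lamp letter is trivial.
Replace each of the $J$ pieces by a word of length $O(r)$ with the same
cursor range and final cursor, and with all exponent sums reduced modulo
$q$. By Lemma~\ref{Llocal}, the concatenation $\omega_1$ agrees with
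$\omega$ in $H$. It has length $O(Jr)$.

In $B$, the element $\omega_1^{-1}\omega$ has final cursor $0$ and exponent
sums divisible by $q$. Choose a shortest word $\omega_2$ for it in which, at
each position, all occurrences of each lamp letter are consecutive. Then
$\omega_2$ is trivial in $H$. Thus $\omega':=\omega_1\omega_2$ agrees with
$\omega$ in both $B$ and $H$, and has length $\ell\leq|\omega|_B+O(Jr)$.

Now $\omega\omega'^{-1}$ is trivial in $B$, and in $\T$ it equals
$f:=\tr\omega-\tr\omega'\in2V$. Since $\N(f)\leq\N(\tr\omega)+12\ell$,
Lemma~\ref{Lmoves} completes the proof.
\end{proof}

\subsection{Combining tapes}

Let $\T_1,\T_2,\dots$ be tapes, with parameters $r_1,r_2,\dots$, and let $G$
be the group of images of words in $B\times\prod_k\T_k$. It is residually
finite and has derived length at most $5$. The $22$ letters and inverse
letters are distinct in $G$, because they are distinct in $B$.

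For each element of $\T_1\times\dots\times\T_{k-1}$ that is the image of a
word trivial in $B$, fix one such word. Let $C_k$ be the greatest length of
these finitely many words. It depends only on the first $k-1$ tapes.

\begin{lemma}\label{Ldiag}
Suppose $r_k>C_k$, and $r_l>2n+C_k$ for all $l>k$. Then every word $\omega$
of length at most $n$ satisfies
\[
|\omega|_{B\otimes\T_k}\leq|\omega|_G\leq|\omega|_{B\otimes\T_k}+C_k.
\]
\end{lemma}

\begin{proof}
The first inequality is clear. Let $\omega'$ be a shortest word for $\omega$
in $B\otimes\T_k$, and let $\omega''$ be the fixed word with the same image
as $\omega'^{-1}\omega$ in the earlier tapes. By Lemma~\ref{Llocal},
$\omega''$ is trivial in $\T_k$. So $\omega^{-1}\omega'\omega''$ is trivial
in $B,\T_1,\dots,\T_k$. Its length is at most $2n+C_k$, so by the same lemma
it is trivial in the later tapes as well.
\end{proof}

\section{The random walk on a tape}\label{S5}

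Fix $\mathcal A=\{\pm1,\dots,\pm N\}$, a gauge $\varphi$, a rate $\gamma>0$,
an integer $b\geq1$, and $0<\eps\leq1/10$. Let $\mathcal I_b$ consist of the
intervals in $\mathcal I$ with endpoints in $b^{-1}\Z$.

\subsection{Reading a Poisson process from a Brownian path}

We need a local rule that is compatible with time reversal and stable under
small perturbations. Counting local patterns is in the spirit of Brooks's
quasimorphisms~\cite{Bro}. The Poisson approximation uses the usual blocking
method for extremes~\cite{LLR}.

\begin{lemma}\label{Lmarks}
There are $0<\delta<1/(5b)$, an open set $\mathcal O\subseteq C[0,2]$, and a
rule that assigns to each continuous real function $w$ on a compact
interval finitely many \emph{marks} $(u,\alpha)$, with distinct times $u$ and
labels $\alpha\in\mathcal A$, such that the following hold.
\begin{enumerate}[(a)]
\item A pair $(u,\alpha)$ is a mark exactly when $[u-\delta,u+\delta]$ lies
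in the domain, and $w(u+\cdot)-w(u)$ on $[-\delta,\delta]$ belongs to a
certain set depending only on $\alpha$. The marks of $w(-\,\cdot)$ are the
pairs $(-u,-\alpha)$.

\item For $w\in\mathcal O$, the times of the marks are more than $5\delta$
from each other and from $b^{-1}\Z$. For $I\in\mathcal I_b$, the string
$\m_w(I)$ of labels of the marks in $I$ is locally constant on $\mathcal O$.

\item A standard Brownian motion $w$ can be coupled with the labelled
Poisson process so that, with probability greater than $1-\eps$, we have
$w\in\mathcal O$ and $\m_w(I)=\m(I)$ for all $I\in\mathcal I_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta<1/(5b)$ so that, with probability greater than $1-\eps/2$, the
Poisson points in $[0,2]$ are more than $7\delta$ from each other and from
$b^{-1}\Z$. Let $h<\delta/3$ be small, with $1/h$ a multiple of $b$. Put
$Z(u):=w(u+h^2)-w(u-h^2)$. Divide $[0,2]$ into \textit{blocks} of length
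$h$. The \textit{core} of $[ih,(i+1)h]$ is $[ih+h^2,(i+1)h-h^2]$. The closed
intervals between consecutive cores are the \textit{seams}.

For Brownian $w$, the restrictions of $Z$ to the cores are i.i.d. On a
core, $Z$ is a function of the Brownian bridge of the block, plus an
independent Gaussian constant. So $\max Z$, $\min Z$ and their sum have no
atoms. Hence the value $z$ of $Z$ of largest modulus on the core is almost
surely unique, and its law is symmetric and atomless. Choose
$\theta_1<\dots<\theta_N<\theta_{N+1}=\infty$ with
\[
\PP(\theta_\alpha\leq|z|<\theta_{\alpha+1})=\gamma h/N,
\]
and give a number $z$ in this range the label $\alpha\operatorname{sign}z$.

For any $w$, and any $u$ with $[u-\delta,u+\delta]$ in its domain, put
\[
E_u:=\{u'\in[u-2h,u+2h]:|Z(u')|\geq\theta_1\}.
\]
Declare $(u,\alpha)$ a mark if $\emptyset\neq E_u\subseteq[u-h,u+h]$, if
$u=(\min E_u+\max E_u)/2$, and if $Z$ has a unique value of largest modulus
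on $E_u$, whose label is $\alpha$. Two marks within distance $h$ have the
same set $E_u$, and so coincide. Thus there are finitely many marks. Time
reversal changes the sign of $Z$, so (a) holds.

Call a block \textit{occupied} if $\max|Z|\geq\theta_1$ on its core. Let
$\mathcal O$ be the set of paths such that:
\begin{itemize}
\item $|Z|<\theta_1$ on every seam;
\item on every core, $\max Z+\min Z\neq0$ and
$\max|Z|\notin\{\theta_1,\dots,\theta_N\}$;
\item the occupied blocks are more than $5\delta$ from each other and from
$b^{-1}\Z$.
\end{itemize}
This set is open, and the occupied blocks and the labels of their extreme
values are locally constant on it. For $w\in\mathcal O$, the set $E_u$ of a
mark must be the whole set $\{|Z|\geq\theta_1\}$ in one occupied block.
Conversely, each occupied block produces exactly one mark, located in that
block. This proves (b).

For Brownian $w$, blocks are independently occupied with probability
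$\gamma h$, with uniform labels. So we may couple them with the Poisson
points, block by block and with matching labels, up to an error of total
probability $O(h)$. A core contains $\lfloor1/(4h)\rfloor$ intervals that
carry independent copies of $Z$ on a seam. Therefore $|Z|$ reaches
$\theta_1$ on a given seam with probability $O(h^2)$, and on some seam with
probability $O(h)$. Small $h$ now gives (c).
\end{proof}

\subsection{One tape for one gauge}

\begin{prop}\label{Ptape}
There are tapes $\T$ with arbitrarily large $r$, for each of which there
are a multiple $n\geq r^2$ of $b$ and a number $L\geq n^{3/4}$ as follows.
Simple random walk on $B\otimes\T$ can be coupled with the labelled Poisson
process so that, with probability at least $1-5\eps$, all
$I\in\mathcal I_b$ satisfy
\[
(1-4\eps)L\varphi(\m(I))\leq d_n(I)\leq D_n(I)\leq(1+3\eps)L\varphi(\m(I)).
\]
\end{prop}

\begin{proof}
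Take $\delta$ and $\mathcal O$ from Lemma~\ref{Lmarks}. Choose $\eta>0$ so
that part (c) remains true when we also require $w$ to be at distance more
than $2\eta$ from the complement of $\mathcal O$. We will choose, \textit{in
this order}, a large multiple $T>1/\delta$ of $b$, a large even $q$, and a
large $\sigma$.\medskip

\noindent\textbf{Step 1: the tape.}
The types of a chain $A=(y_0,\dots,y_l)$ lift to integers
$\zeta_0,\dots,\zeta_l$ with $|\zeta_{i+1}-\zeta_i|=1$, such that $y_i$ has
type $\zeta_i$ modulo $3$. The lift is unique up to an additive constant.
Interpolate linearly the values $\zeta_i/\sqrt T$ at the times $i/T$, and let
$\varphi(A)$ be the gauge of the string of marks of this path. It depends
only on the types. By Lemma~\ref{Lmarks}(a), it is unchanged by reversal
and does not increase on passing to a subchain.

Take one representative of each $Q$-orbit of simple chains with at most
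$2T+1$ terms. Take also three extra one-term chains, one of each type. For
large $q$ we can translate all of these to be at mutual distance greater
than $2T$ in $Y$. Indeed, place them one at a time. For fixed $T$, the number
of chains and the sizes of their $2T$-neighborhoods are polynomially bounded
in $q$, and stabilizers have order $q$. So only polynomially many
translations are forbidden at each stage, whereas $|Q|\geq2^{q^3/8}$.

Let $\kappa$ be an even integer with $\kappa\geq\varphi(A)/\eps$ for all the
representatives $A$. Let $P$ equal $\lceil\kappa/\varphi(A)\rceil$ on each
$A$, equal $1$ on the three extra cosets, and vanish elsewhere. Thus
\begin{equation}\label{EP}
\kappa/\varphi(A)\leq P\leq(1+\eps)\kappa/\varphi(A)\quad\text{on }A.
\end{equation}
Finally, put
\[
\Lambda:=\lfloor\eps\delta T/10\rfloor,\qquad\lambda:=\kappa\Lambda,\qquad
n:=176\,Tr^2,\qquad L:=6R/\kappa=6\Lambda\sigma^3.
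\]
For large $T$ we have $L\geq\eps\delta T\sigma^3/2$. The ratio $L/n^{3/4}$
does not depend on $q$ or $\sigma$, and it tends to infinity with
$T$.\medskip

\noindent\textbf{Step 2: what one site records.}
We regard $S_i$ as a random word. Its cursor $W_i$ is a lazy simple random
walk with step variance $1/11$. Let $\widehat W(u):=W_{un}/(4r\sqrt T)$,
linearly interpolated. This is the Brownian scaling.

Fix a site $x\in\{0,\dots,m-1\}$. Let $\tau_0$ be the first time the cursor
is in $x+4r\Z$. Let $\tau_{l+1}$ be the first time after $\tau_l$ that it is
at a different point of this set. Write $W_{\tau_l}=x+4r\zeta_l$, and let
$j_l$ be $\zeta_l$ modulo $3$. The letters with indices in
$(\tau_l,\tau_{l+1}]$ form the $l$th \textit{visit}.

During this visit, the only letters of the form $\mathsf a_j^{\pm1}$ or
$\mathsf b_j^{\pm1}$ that act at $x$ are those with $j=j_l$ read at the
position $W_{\tau_l}$. So the $Q$-component $g$ of the lamp at $x$ is
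multiplied by a power $\beta_{j_l}^{k_l}$, and the coset $y_l:=go_{j_l}$ stays
constant. The sequence $(y_l)$ is a chain. The $\mathsf a$-letters of the
visit that act at $x$ all add to the coordinate $(x,y_l)$. Call their total
$f_l\in\Z_R$, and call $l$ \textit{heavy} if $|f_l|\geq(1-\eps)R/2$.

Let $w_x\in C[0,2]$ interpolate the values $W_{\tau_l}/(4r\sqrt T)$ at the
times $l/T$. Up to an additive constant, this is the path attached in Step 1
to $(y_0,\dots,y_{2T})$. Call $x$ \textit{good} if:
\begin{enumerate}[(G1)]
\item $|\tau_l/n-l/T|\leq\delta$ for all $l\leq2T$, and
$|w_x-\widehat W|\leq\eta$ on $[0,2]$;
\item every interval of length $\delta$ in $[0,2]$ contains $l/T$ for at
least $\Lambda$ heavy $l$;
\item the chain $(y_0,\dots,y_{2T})$ is simple.
\end{enumerate}
We claim that the probability that $x$ is not good can be made arbitrarily
small, uniformly in $x$.

For (G1), the increments $\tau_{l+1}-\tau_l$ are i.i.d., with mean
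$176r^2=n/T$ and variance $O(r^4)$, and $\E\tau_0=O(r^2)$. Here the constants
are absolute. By Kolmogorov's inequality,
$\max_{l\leq2T}|\tau_l/n-l/T|\to0$ in probability as $T\to\infty$, uniformly
in $\sigma$ and $x$. Since $w_x(l/T)=\widehat W(\tau_l/n)$, tightness of
$\widehat W$ in $C[0,3]$ gives the rest of (G1).

For (G2), let $\nu_l$ be the number of $\mathsf a$-letters acting at $x$ in
visit $l$. At the position $W_{\tau_l}$, the letters $\mathsf a_{j_l}^{\pm1}$
and $\mathsf t^{\pm1}$ are equally likely. An excursion of the cursor ends
the visit with probability $1/(4r)$. So the $\nu_l$ are i.i.d., with
\begin{equation}\label{Egeom}
\PP(\nu_l\geq k)=(1+1/(4r))^{-k},\qquad\text{whence}\quad
\PP(\nu_l\geq r)\geq e^{-1/4}.
\end{equation}
The signs of the $\mathsf a$-letters affect neither the cursor nor the
$\Pi$-components. Given everything else, the $f_l/R$ are therefore
independent, and modulo $1$ each is $r^{-1/2}$ times a sum of $\nu_l$ uniform
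signs. If $\nu_l\geq r$, apply the central limit theorem to the last $r$
signs. Every arc of length $\eps$ in $\mathbb R/\Z$ has a lift inside
$[-0.55,0.55]$, where the standard normal density exceeds $0.34$. So for
large $\sigma$ the events ``$l$ is heavy'' are independent, with a common
probability at least $e^{-1/4}\eps/3>\eps/4$. Chebyshev's inequality, on each
interval of a fixed grid of mesh $\delta/2$, gives (G2) for large $T$,
uniformly in $q$ and in large $\sigma$.

For (G3), the number of $\mathsf b$-letters acting at $x$ in a visit also has
the law~\eqref{Egeom}. Condition on everything but the signs of the
$\mathsf b$-letters. With probability tending to $1$ as $\sigma\to\infty$, the
residues $k_0,\dots,k_{2T}$ modulo $q$ are then independent, with all atoms at
most $3/q$. In the projected walk, $z_{l+1}=z_l+k_le_{j_l}$ (with $z_0=0$) and
$\bar y_{l+1}=z_{l+1}+\Z_qe_{j_{l+1}}$. Given the earlier residues, each of
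these equals a specified earlier vertex for at most one value of $k_l$. So
(G3) fails with probability at most $24T^2/q+o(1)$. This proves the
claim.\medskip

\noindent\textbf{Step 3: five likely events.}
For $i\leq i'\leq n$, write
$\tr S_{i'}-\tr S_i=f^{\mathsf a}_{ii'}+f^{\mathsf p}_{ii'}$, separating the
contributions of the $\mathsf a$-letters and the $\mathsf p$-letters. We can
arrange that each of the following has probability at least $1-\eps$.
\begin{enumerate}[(E1)]
\item The proportion of sites that are not good is at most
$\eps':=\eps^2\delta/2400$.
\item $\widehat W$ is at distance more than $\eta$ from the complement of
$\mathcal O$, and $\m_{\widehat W}(I)=\m(I)$ for all $I\in\mathcal I_b$.
\item $S_n$ is a concatenation of at most $200T$ words of width less than
$r$.
\item $26\max_{i\leq n}|S_i|_B\leq\eps L$.
\item $\|f^{\mathsf p}_{ii'}\|_\infty\leq\sigma^{5/2}$ for all
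$i\leq i'\leq n$.
\end{enumerate}

Here (E1) follows from Step 2 and Markov's inequality. For (E2), use
Donsker's theorem, Skorokhod's representation and the choice of $\eta$.
This specifies the coupling.

For (E3), cut the word whenever the cursor has moved $\lfloor r/3\rfloor$
since the previous cut. The durations are i.i.d., with mean
$11\lfloor r/3\rfloor^2\geq r^2$ for large $r$ and variance $O(r^4)$. So (E3)
fails with probability $O(1/T)$.

For (E4) we use the familiar $n^{3/4}$ estimate for $\Z\wr\Z$~\cite{Er}. Put
$W^*:=\max_{i\leq n}|W_i|$. Then $|S_i|_B$ is at most $5W^*$ plus the sum of
the moduli of the exponent sums. Condition on everything but the signs of
the lamp letters. By the inequalities of Doob and Cauchy--Schwarz, the
maximum over $i$ of this sum has conditional mean at most
$2\sqrt{10n(2W^*+1)}$. Hence $\E\max_{i\leq n}|S_i|_B\leq Cn^{3/4}$ with $C$
absolute, and (E4) is likely once $T$ is large.

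For (E5), condition on everything but the signs of the $\mathsf p$-letters.
Each coordinate of $f^{\mathsf p}_{ii'}$ is then the residue of a sum of at
most $n=176T\sigma^4$ independent symmetric integers, bounded by $\max P$.
Hoeffding's inequality bounds each failure probability by $2e^{-c\sigma}$,
where $c>0$ does not depend on $\sigma$. The number of coordinates and pairs
$(i,i')$ is polynomial in $\sigma$.

From now on assume (E1)--(E5). Fix $I=[u,v]\in\mathcal I_b$ and put
$\varphi_I:=\varphi(\m(I))\geq1$. Balls in $C[0,2]$ are connected. So by (G1),
(E2) and Lemma~\ref{Lmarks}(b), every good site satisfies
\begin{equation}\label{Eread}
w_x\in\mathcal O,\qquad\m_{w_x}(I)=\m(I).
\end{equation}

\noindent\textbf{Step 4: the upper bound.}
Let $un\leq i\leq i'\leq vn$. At a good site, (G1) shows that
$f^{\mathsf a}_{ii'}$ is supported on the subchain of those $y_l$ with
$l/T\in[u-2\delta,v+2\delta]$. This subchain is simple, so it is a translate
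of a representative. By~\eqref{Eread} its gauge is at most $\varphi_I$.
By~\eqref{EP}, some translate of $P$ is therefore at least
$\kappa/\varphi_I$ on it. All entries have modulus at most $R/2$. So the
part of $f^{\mathsf a}_{ii'}$ on the good sites is a sum of
$\lceil R\varphi_I/(2\kappa)\rceil$ waves, and contributes at most
$L\varphi_I+12$ to $\N$.

At any site, at most $200T$ visits begin by time $n$, because each piece in
(E3) contains at most one $\tau_l$. Each $f_l$ is a sum of at most
$\sigma/2$ terms $\pm R/\sigma$. So the remaining sites contribute at most
\[
\eps'm\cdot200T\cdot\sigma/2=1200\,\eps'T\sigma^3\leq\eps L.
\]
Also $\N(f^{\mathsf p}_{ii'})=O(\sigma^{5/2})$, by (E5) and~\eqref{Esup}.

Let $\omega$ be the subword with $S_i\omega=S_{i'}$. By invariance,
$\N(\tr\omega)=\N(f^{\mathsf a}_{ii'}+f^{\mathsf p}_{ii'})$.
Proposition~\ref{Pcompare}, (E3) and (E4) now give, for large $\sigma$,
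\[
d(S_i,S_{i'})\leq L\varphi_I+2\eps L+O(\sigma^{5/2})\leq(1+3\eps)L\varphi_I.
\]

\noindent\textbf{Step 5: the lower bound.}
Write $\m(I)=\alpha_1\cdots\alpha_K$. Put $\phi_0:=1$ and
\[
\phi_k:=\varphi(\alpha_1\cdots\alpha_k)-\varphi(\alpha_1\cdots\alpha_{k-1}),
\qquad1\leq k\leq K.
\]
The gauge axioms give
\begin{equation}\label{Eweights}
0\leq\phi_k\leq1,\qquad\sum_{k=0}^K\phi_k=\varphi_I,\qquad
\phi_k+\dots+\phi_{k'}\leq\varphi(\alpha_{k+1}\cdots\alpha_{k'})
\quad(k\leq k').
\end{equation}

Let $x$ be good. Let $u_1<\dots<u_K$ be the times of the marks of $w_x$ in
$I$, and put $u_0:=u$. Define weights $\phi^x$ on $Y$ by spreading each
$\phi_k$ evenly over the cosets $y_l$ for which $l$ is heavy and
$l/T\in[u_k+2\delta,u_k+3\delta]$. Call these indices $l$ the $k$th group. All
these cosets are distinct by (G3), and $\phi^x\leq1/\Lambda$ by (G2).

Since $v-u_k>5\delta$, (G1) shows that the corresponding visits lie entirely
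within $(un,vn]$. Put $f:=\tr S_{vn}-\tr S_{un}$. By heaviness and (E5), for
large $\sigma$,
\begin{equation}\label{Eheavy}
|f(x,y)|\geq(1-2\eps)R/2\qquad\text{whenever }\phi^x(y)>0.
\end{equation}

We claim that
\begin{equation}\label{Ekey}
\sum_y\phi^x(y)P(gy)\leq(1+\eps)\kappa\qquad\text{for all }g\in Q.
\end{equation}
The chain $(gy_0,\dots,gy_{2T})$ meets at most one of the chains placed in
Step 1. If it meets none, or one of the extra cosets, the sum is at most
$1$. Otherwise it meets a representative $A$, and we may assume that the sum
is nonzero. Let $l\leq l'$ be the first and last indices of positive weight
with $gy_l,gy_{l'}\in A$. Say they lie in the groups $k\leq k'$.

By Lemma~\ref{Lrigid}, $(y_l,\dots,y_{l'})$ has the same types as a subchain
of $A$ or of its reversal. The interval $[l/T,l'/T]$ contains the
$\delta$-neighborhoods of $u_{k+1},\dots,u_{k'}$. Hence
\[
\varphi(A)\geq\varphi(\alpha_{k+1}\cdots\alpha_{k'})\geq
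\phi_k+\dots+\phi_{k'},
\]
by~\eqref{Eweights}. Together with~\eqref{EP}, this proves~\eqref{Ekey}.

Now define a subadditive function on $V$ by
\[
\Phi(f'):=\frac2{mR}\sum_{x\text{ good}}\ \sum_y\phi^x(y)\,|f'(x,y)|.
\]
On a spike, $\Phi$ is at most $2/(m\sigma\Lambda)=1/L$. On a wave supported on
$r$ sites, \eqref{Ekey} shows that $\Phi$ is at most
$2r(1+\eps)\kappa/(mR)=(1+\eps)/L$. Any word leading from $S_{un}$ to $S_{vn}$
expresses $f$ as a sum of such vectors, at most one for each letter. On the
other hand, (E1), \eqref{Eweights} and~\eqref{Eheavy} give
$\Phi(f)\geq(1-\eps)(1-2\eps)\varphi_I$. Therefore
\[
d_n(I)\geq\frac{(1-\eps)(1-2\eps)}{1+\eps}\,L\varphi_I\geq
(1-4\eps)L\varphi_I.\qedhere
\]
\end{proof}

\subsection{One group for all gauges}

\begin{proof}[Proof of Theorem~\ref{Tgauge}]
Consider the laws of $(\varphi(\m(I)))_{I\in\mathcal I}$, over all finite
alphabets, gauges and rates. They form a subset of the separable metrizable
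space of laws on $\mathbb R^{\mathcal I}$. Choose a sequence
$(\mathcal A_k,\varphi_k,\gamma_k)$ in which every member of a countable dense
subset of these laws occurs infinitely often.

Choose $\T_k,n_k,L_k$ recursively by Proposition~\ref{Ptape}, for the $k$th
term of this sequence, with $b=k!$ and $\eps=1/(10k)$. In doing so require
\[
r_k>\max(C_k,\ r_{k-1},\ 2n_{k-1}+C_{k-1}),
\]
where $r_0=n_0=C_0=0$. Let $G$ be the resulting group of
Section~\ref{S4}. By Lemma~\ref{Ldiag}, the distances among
$S_0,\dots,S_{n_k}$ in $G$ and in $B\otimes\T_k$ differ by at most
$C_k<r_k\leq\sqrt{n_k}=o(L_k)$.

Each $I\in\mathcal I$ lies in $\mathcal I_{k!}$ for all large $k$. So, under
the couplings of Proposition~\ref{Ptape}, the ratios of $d_{n_k}(I)$ and of
$D_{n_k}(I)$ to $L_k\varphi_k(\m(I))$ tend to $1$ in probability. Given any
$(\mathcal A,\varphi,\gamma)$, pass to a subsequence along which the chosen
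laws converge to that of $(\varphi(\m(I)))_{I\in\mathcal I}$. This gives the
required convergence.
\end{proof}

\end{document}
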